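# Weak Feedback Lets Looped Polynomial Models Learn Numerical Algorithms End-to-End to Machine Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a sequence model learn a numerical algorithm to machine precision from problem–solution pairs alone? Liu et al. (2025a) approached this precision on least squares by supervising individual gradient steps, and left end-to-end training open. We prove that end-to-end training succeeds for looped polynomial architectures with *weak feedback*, in which the repeated block depends only slightly on its previous output. Training uses the squared error of the final output, full backpropagation, batch size one and a constant learning rate. A model of fixed size reaches worst-case error $\varepsilon$ on the support of the data in $O(\log(1/\varepsilon))$ steps.

For a large enough random BaseConv with a suitably scaled output, this holds near almost every instance of every algebraic problem. With a fixed preconditioner, it holds on every compact set of instances of a polynomial system with a unique, nondegenerate real solution. Both results persist in floating point, down to a problem-dependent multiple of the unit roundoff. Conversely, the nondegenerate fixed points of a fixed polynomial architecture can reach arbitrary precision only on algebraic problems.

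For least squares in dimension $D$, we train the merged weights of a standardized linear attention layer on Gaussian designs with $\Theta(D^4)$ rows. After $\mathrm{poly}(D)\log(1/\varepsilon)$ steps it is $\varepsilon$-close to preconditioned gradient descent. It then solves every normalized instance, of any length and of condition number $\kappa\le(8\varepsilon)^{-1/3}$, to error $O(\kappa^4\varepsilon)$.

## 1 Introduction

Least squares is the standard test of whether sequence models learn algorithms (Garg et al., 2022; von Oswald et al., 2023). Liu et al. (2025a) proposed to judge the learned solvers as numerical analysts would. A solver should reach *machine precision*. It should also have *numerical generality*, meaning that it works far outside the distribution on which it was tuned.

Their models failed these tests when trained end-to-end. Polynomial architectures, such as the gated convolution BaseConv (Arora et al., 2023) and linear attention, can represent gradient descent (GD) exactly. Yet they approached machine precision only when the training targets were gradients, or iterates a few steps ahead. Such targets require knowing the algorithm in advance. Liu et al. identified three obstacles to doing without them: the lack of intermediate supervision, minibatch noise, and the instability of deep networks without normalization.

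We show that, for a weight-tied model, none of these obstacles is fundamental. There are three parts.

- **We determine which problems allow arbitrary precision at fixed size.** If a polynomial architecture reports its answer at a nondegenerate fixed point, the solution map must be algebraic. This holds for all weights and any hidden state (Section 3).

- **We prove that end-to-end SGD learns algebraic problems at a linear rate.** These problems have exact iterative algorithms whose feedback is arbitrarily weak. Under weak feedback, stochastic gradient descent (SGD) converges to an exact algorithm, and each additional bit of precision costs a constant number of examples. The result is local in the instance for a random BaseConv. With a fixed preconditioner, it covers arbitrary compact sets of instances when the solution is unique and nondegenerate (Section 4).

- **We prove that on least squares, precision brings generality.** A linear attention layer trained only on nearly orthogonal designs converges in polynomial time to preconditioned GD. It then solves ill-conditioned instances of every length (Section 5).

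To our knowledge, these are the first end-to-end training guarantees with $\log(1/\varepsilon)$ cost and worst-case accuracy for a general class of numerical problems, with no algorithm built into the weights.

## 2 Learning numerical algorithms end-to-end

### 2.1 Problem formulation and related work

**Problems.** A *problem* is a real-analytic map $s:O\to\mathbb R^D$ on a connected open set $O\subset\mathbb R^n$ of instances. It is *algebraic* if each coordinate satisfies $P_i(a,s_i(a))=0$ for some nonzero polynomial $P_i$. Examples include least squares, matrix inverses and square roots, simple eigenpairs, and implicit time steps for polynomial differential equations.

**Models.** A block $G$ reads an instance and a current guess. It is applied $K$ times:
$$x_0=0,\qquad x_{k+1}=G(a,x_k).$$

**Training.** At each step we draw one instance $a$ from a distribution $\mu$. We take a gradient step on
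$$\tfrac12\|x_K-s(a)\|^2,\tag{1}$$
differentiating through all $K$ loops. The learner sees no iterates and no equations.

**Definition 2.1.** SGD *learns $s$ to arbitrary precision* if, for each $\delta\in(0,1)$, there are hyperparameters and a constant $C$, all independent of $\varepsilon$, with the following property. For every $\varepsilon\in(0,1/2)$ there are $K,T\le C\log(1/\varepsilon)$ such that, after $T$ steps, with probability at least $1-\delta$,
$$\sup_{a\in\operatorname{supp}\mu}\|x_K(a)-s(a)\|\le\varepsilon .$$
In particular, the block size and the learning rate do not depend on $\varepsilon$.

**Earlier training guarantees.** Gatmiry et al. (2024) analyze population gradient flow for looped linear attention. In their convergence theorem, every admissible weight setting is already preconditioned GD, and the loss is controlled down to a positive floor. Huang et al. (2025) prove that multi-step GD is learned from supervised iterates, from a structured initialization and to inverse-polynomial loss. Wu et al. (2026) obtain the power method from population gradients and a symmetric initialization.

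Our proof is closest in spirit to the analysis of linear dynamical systems by Hardt et al. (2018). Appendix A gives further comparisons.

### 2.2 Outline of this work

Section 3 identifies which problems can be expressed. Section 4 shows how they are learned. Section 5 gives polynomial bounds and numerical generality for least squares. Formal statements and all proofs are in Appendix B.

## 3 Polynomial architectures settle only on algebraic answers

Without a loop, a polynomial architecture of fixed size has bounded degree. It therefore has a positive error floor on every non-polynomial problem. A loop can remove this floor, but only for certain problems.

Call a fixed point $z=G(a,z)$ *nondegenerate* if $I-\partial_zG$ is invertible there. This includes every fixed point that attracts its neighbors geometrically.

**Theorem 3.1** (Informal statement of Theorem B.1). *Fix a polynomial architecture with any hidden state. If its outputs at nondegenerate fixed points can approximate $s$ arbitrarily well on an open set, then $s$ is algebraic.*

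Near almost every instance, this necessary condition for expressing a problem is also sufficient for learning it.

## 4 Weak feedback removes the optimization barrier

### 4.1 The end-to-end gradient follows the defect

Write the block as $G_\theta(a,x)=\Phi(a,x)\theta$, where $\theta$ lists its coefficients as a polynomial. The loss (1) is generally nonconvex in $\theta$, and its degree can be exponential in $K$. In contrast, the *defect*
$$d=G_\theta(a,s(a))-s(a)$$
is affine in $\theta$. Call $\theta$ *exact* if its defect vanishes on the support of the data.

**Theorem 4.1** (Informal statement of Theorem B.4). *Suppose some exact weights have norm at most $B$, and $\Phi$ is bounded and $1/(30B)$-Lipschitz in $x$ on a large enough ball. Then SGD on (1), started at zero, learns $s$ to arbitrary precision.*

Let $\bar\theta$ be exact. The proof shows that both the output error and its derivative in the direction $\theta-\bar\theta$ equal $d$ up to a small *relative* error, on every instance. Each stochastic gradient step therefore moves toward the exact weights, up to a term exponentially small in $K$. Minibatch noise shrinks along with the signal.

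This cannot be obtained by linearizing the unrolled model at initialization. That linearization is $\Phi(a,0)\theta$, a polynomial of bounded degree, so it has an error floor.

### 4.2 Algebraic problems have exact algorithms with weak feedback

Consider $s(a)=1/a$ on $[1,2]$. For every polynomial $Q$, the block
$$G(a,x)=x-Q(a)(ax-1)$$
fixes $1/a$ exactly. If $Q$ is a coarse approximation of $1/a$, then $\partial_xG=1-aQ(a)$ is small. Thus weak feedback does not conflict with exactness. The same is true in general.

In the next two theorems the block is a large enough BaseConv with random inner weights and zero readout. All weights are trained. The output is multiplied by a large constant, so the inner weights move little.

**Theorem 4.2** (Informal statement of Theorem B.7). *Let $s$ be algebraic. Around almost every instance there is a ball on which SGD learns $s$ to arbitrary precision, under any data distribution. Inputs and outputs are standardized, and the guess is multiplied by a small gain before it is fed back.*

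**Theorem 4.3** (Informal statement of Theorem B.8). *Suppose $s(a)$ is the only real solution of a polynomial system $F(a,x)=0$, and $\partial_xF$ is invertible there. Then SGD learns $s$ to arbitrary precision under every compactly supported distribution, after a fixed preconditioning matrix is placed before the readout.*

Theorem 4.3 covers least squares on any compact set of full-rank instances, however ill-conditioned. The preconditioner only orthonormalizes the random features in a Sobolev norm. It uses no information about $s$ beyond an upper bound on its norm.

Under the standard rounding model with unit roundoff $u$, both theorems give error $O(u)$ after $O(\log(1/u))$ steps (Corollary B.9).

## 5 Training to high precision yields a general least squares algorithm

For $A\in\mathbb R^{N\times D}$ and $b\in\mathbb R^N$, let $Z=N^{-1}[A\ b]^\top[A\ b]$. Its blocks are
$$H=A^\top A/N,\qquad c=A^\top b/N,\qquad \beta=\|b\|^2/N .$$
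A linear attention layer with query token $q=(x,1)$ and a learned skip connection outputs
$$V_0q+\sum_jV_jZW_jq .$$
With enough heads, this can be any map that is affine in $Z$ and affine in $x$. We train all the coefficients of this map, with no sparsity or symmetry constraint.

**Theorem 5.1** (Informal statement of Theorem B.11). *Standardize $H$, use a feedback gain of order $D^{-3/2}$, and train on truncated Gaussian designs with $\Theta(D^4)$ rows. After $\mathrm{poly}(D)\log(1/(\varepsilon\delta))$ SGD steps, with probability $1-\delta$, the layer is $\varepsilon$-close to*
$$x\mapsto x-M(Hx-c),\qquad \|M-I\|\le 1/400 .$$
*For every normalized instance of any length, with condition number $\kappa\le(8\varepsilon)^{-1/3}$, its iterates satisfy*
$$\|x_k-A^+b\|\le\kappa\, e^{-k/(4\kappa^2)}+8\kappa^4\varepsilon .$$

The training designs have condition number $1+O(1/D)$. Generality comes from a rigidity property: the only layers that are exact on these designs are preconditioned GD steps. Further digits on the easy instances therefore widen the range of hard instances that the model solves.

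## 6 Discussion and Limitations

End-to-end training can learn numerical algorithms to machine precision without intermediate supervision, variance reduction, learning rate schedules or normalization layers. Two ingredients suffice. Polynomial features make exact algorithms available, and weak feedback lets SGD find one.

The results have several limitations.

- The constants in Theorems 4.2 and 4.3 depend on the problem, the initialization and $\delta$, and may be very large. Polynomial dependence on the dimension is proved only in Theorem 5.1, where the constants are also large.
- The BaseConv results use a scaling in which inner weights move little. The least squares result uses merged attention weights.
- For general problems, we do not prove that the learned iteration converges outside the training region.
- We do not analyze untied networks or strong feedback, and we report no experiments.

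# Appendix

Appendix A discusses related work and the origins of the techniques. Appendix B contains the formal statements and proofs.

## A Extended background

**Equilibrium models.** Looped blocks are closely related to deep equilibrium models (Bai et al., 2019). Liu et al. (2025b) characterize what contractive blocks can express, and use the equation $ax-1=0$ to show how a simple block represents a complicated map. Their theory does not concern training. Convergence of training has been analyzed for linear equilibrium models (Kawaguchi, 2021), and for linear and single-index ones (Dandapanthula and Ramdas, 2025).

**System identification.** Hardt et al. (2018) show that the population gradient for a linear dynamical system correlates with the direction to the true system, provided the denominators of the transfer functions are suitably close to constant. They enlarge the admissible class by multiplying by a polynomial approximation to an inverse. Lemma B.3 and the multiplier $Q$ in Theorem B.8 are nonlinear, multivariate counterparts of these two ideas. Our inequality holds on each instance, and no projection of the weights is needed.

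**Other ingredients.** Polynomial equations satisfied by data can be found by linear algebra (Livni et al., 2013). This alone does not give a convergent solver, since the block $G(a,x)=x$ has zero defect. The distance recursion in Theorem B.4 follows the analysis of randomized Kaczmarz (Strohmer and Vershynin, 2009). The output scaling in Proposition B.6 is due to Chizat et al. (2019). We apply it to one block, not to the unrolled model. Merging attention heads into a linear parameterization follows Yau et al. (2024).

## B Theoretical results

### B.1 Notation

Vector norms are Euclidean, and linear maps carry the operator norm. The closed ball of radius $R$ about the origin is $\mathbb B_R$.

A BaseConv layer maps an array $X$, with one row per position and one column per channel, to
$$\big((XW_{\rm gate}+b_{\rm gate})\odot(h*(XW_{\rm in}+b_{\rm in})+b_{\rm conv})\big)W_{\rm out}+b_{\rm out}.$$
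The convolution is causal and acts on each column separately. Biases may depend on the position.

The entries of $(a,y)\in\mathbb R^{n+D}$ are placed at fixed locations in an input array. A linear embedding to width $W$ is followed by $L$ layers. The output $f_w(a,y)$ consists of the first $D$ channels at the last position.

The *readout* is the last layer's $(W_{\rm out},b_{\rm out})$. All other weights are *inner*. The *features* are the constant $1$ and the entries of the last gated product at the last position. Thus $f_w$ is the readout applied to the features.

### B.2 Arbitrary precision forces algebraicity

**Theorem B.1.** *Let $G(w,a,z)\in\mathbb R^m$ and $\pi(w,a,z)\in\mathbb R^D$ be polynomial maps, where $z\in\mathbb R^m$. Suppose there are weights $w_j$ such that, for each $a$ in a nonempty open subset of $O$, the map $G(w_j,a,\cdot)$ has a nondegenerate fixed point $z_j(a)$, and $\pi(w_j,a,z_j(a))\to s(a)$. Then $s$ is algebraic.*

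*Proof.* Fix a coordinate $i$ and set
$$E=\{(w,a,y):\exists z,\ G(w,a,z)=z,\ \det(I-\partial_zG)\ne0,\ y=\pi_i(w,a,z)\}.$$
Projections of semialgebraic sets are semialgebraic (the Tarski–Seidenberg theorem; Bochnak et al., 1998). So membership in $E$ is determined by the signs of finitely many polynomials $p_l(w,a,y)$.

Nondegenerate fixed points are isolated. For fixed $(w,a)$, only countably many $y$ therefore occur. Hence each slice $E_w\subset\mathbb R^{n+1}$ has empty interior.

Let $P_w$ be the product of those $p_l(w,\cdot,\cdot)$ that are not identically zero. Wherever $P_w\neq0$, all the signs are locally constant. A point of $E_w$ with $P_w\ne0$ would thus be interior to $E_w$. So $P_w$ vanishes on $E_w$.

The polynomials $P_{w_j}$ are nonzero and have bounded degree. Normalize their coefficient vectors and pass to a convergent subsequence. The limit $P$ is nonzero, and $P(a,s_i(a))=0$ on the open subset. Analyticity extends this identity to $O$. ∎

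### B.3 SGD converges linearly under weak feedback

Let $\theta$ range over a finite-dimensional Euclidean space, and let $G_\theta(a,x)=\Phi(a,x)\theta$ with $\Phi$ polynomial. Let $\mu$ have compact support $\mathcal A\subset O$. The exact weights form the affine space
$$\mathcal E=\{\theta:G_\theta(a,s(a))=s(a)\text{ for all }a\in\mathcal A\}.$$

**Assumption B.2** (Weak feedback). There are $B,\Lambda>0$, $R\ge4B\Lambda$ and $\theta^*\in\mathcal E$ with $\|\theta^*\|\le B$ such that, for all $a\in\mathcal A$ and $x,x'\in\mathbb B_R$,
$$\|s(a)\|\le R,\qquad\|\Phi(a,x)\|\le\Lambda,\qquad\|\Phi(a,x)-\Phi(a,x')\|\le\frac{\|x-x'\|}{30B}.$$

By continuity, the quadratic form $v\mapsto\mathbb E\|\Phi(a,s(a))v\|^2$ has kernel $\mathcal E-\theta^*$. Hence there is $\lambda\in(0,\Lambda^2]$ with
$$\mathbb E\|G_\theta(a,s(a))-s(a)\|^2\ge\lambda\operatorname{dist}(\theta,\mathcal E)^2\quad\text{for all }\theta.\tag{2}$$
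Fix $0<\eta\le1/(8\Lambda^2)$ and $K\ge1$, and put
$$\nu=\eta\lambda/8,\qquad\tau=K\,10^{-K}R .$$

**Lemma B.3.** *Suppose Assumption B.2 holds. Let $\|\theta-\theta^*\|\le2B$, and let $\bar\theta\in\mathcal E$ satisfy $\|\theta-\bar\theta\|\le2B$. For $a\in\mathcal A$, let $d$ be the defect and $g$ the gradient of (1) in $\theta$. Then*
$$\|x_k-s(a)\|\le\tfrac{10}9\|d\|+10^{-k}R\quad(k\ge0),\tag{3}$$
$$\|g\|\le\tfrac54\Lambda(\|d\|+\tau),\tag{4}$$
$$\|\theta-\eta g-\bar\theta\|^2\le\|\theta-\bar\theta\|^2-\tfrac\eta2\|d\|^2+(2\tau/\Lambda)^2.\tag{5}$$

*Proof.* Write $s=s(a)$, $e_k=x_k-s$ and $v=\theta-\bar\theta$. Since $\|\theta\|\le3B$, the block maps $\mathbb B_R$ into $\mathbb B_{3R/4}$ and is $\frac1{10}$-Lipschitz there. In particular $J_k=\partial_xG_\theta(a,x_k)$ has norm at most $\frac1{10}$.

*The error is close to the defect.* We have $e_{k+1}-d=G_\theta(a,x_k)-G_\theta(a,s)$, so $\|e_{k+1}-d\|\le\|e_k\|/10$. Induction gives (3), and then
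$$\|e_K-d\|\le\|d\|/9+\tau .$$
Also $\partial_\theta x_{k+1}=J_k\,\partial_\theta x_k+\Phi(a,x_k)$, so $\|\partial_\theta x_K\|\le10\Lambda/9$. Since $g=(\partial_\theta x_K)^\top e_K$, this gives (4).

*The directional derivative is close to the defect.* Let $y_k=(\partial_\theta x_k)v$, so $y_0=0$. Exactness of $\bar\theta$ gives $\Phi(a,s)v=d$. Therefore
$$y_{k+1}-d=J_ky_k+\big(\Phi(a,x_k)-\Phi(a,s)\big)v,$$
which has norm at most $(\|y_k\|+\|e_k\|)/10$. If $\|y_k\|\le\frac54\|d\|+k10^{-k}R$, then (3) yields
$$\|y_{k+1}-d\|\le\big(\tfrac18+\tfrac19\big)\|d\|+(k+1)10^{-k-1}R .$$
This closes the induction and proves $\|y_K-d\|\le\|d\|/4+\tau$.

*Combining the estimates.* We obtain
$$\langle g,v\rangle=\langle e_K,y_K\rangle\ge\tfrac{11}{18}\|d\|^2-\tfrac{85}{36}\tau\|d\|-\tau^2\ge\tfrac12\|d\|^2-14\tau^2 .$$
By (4), $\eta^2\|g\|^2\le\frac\eta2(\|d\|^2+\tau^2)$. Expanding $\|v-\eta g\|^2$ and using $29\eta\le4/\Lambda^2$ gives (5). ∎

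The next theorem allows perturbed updates. We will use them for inner-layer training and for rounding.

**Theorem B.4.** *Suppose Assumption B.2 holds, and fix $\delta\in(0,1)$ and $\xi\geq0$. Let $\theta_0=0$ and*
$$\theta_{t+1}=\theta_t-\eta g_t+\xi_t,$$
*where $g_t$ is the gradient of (1) on a fresh sample. Write $r_t=\operatorname{dist}(\theta_t,\mathcal E)$ and $\zeta=\nu\delta/8$. Suppose that $\|\xi_t\|\le\xi+\zeta r_t$ until $\theta_t$ first leaves the ball of radius $2B$ about $\theta^*$. Put $\omega=\xi+2\tau/\Lambda$, and assume $T\omega\le B/2$.*

*With probability at least $1-\delta$, the iterates $\theta_0,\dots,\theta_T$ stay in this ball, and*
$$\sum_{t<T}r_t\le\frac{4B}{\nu\delta},\qquad r_T\le\frac2\delta\Big(Be^{-\nu T}+\frac\omega\nu\Big).\tag{6}$$
*On this event, the trained model satisfies $\sup_{a\in\mathcal A}\|x_K-s(a)\|\le\frac{10}9\Lambda r_T+\tau$.*

*Proof.* Let $t_*$ be the first exit time, and set $m_t=(\mathbb E[r_t^2\mathbf 1_{t<t_*}])^{1/2}$. For $t<t_*$, apply (5) with $\bar\theta$ the projection of $\theta_t$ onto $\mathcal E$. By (2),
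$$\mathbb E\big[\operatorname{dist}(\theta_t-\eta g_t,\mathcal E)^2\mid\text{past}\big]\le(1-4\nu)r_t^2+(2\tau/\Lambda)^2 .$$
Minkowski's inequality gives
$$m_{t+1}\le(1-2\nu+\zeta)m_t+\omega\le(1-\nu)m_t+\omega .$$
Since $m_0\le B$, we get $m_t\le B(1-\nu)^t+\omega/\nu$ and $\sum_{t<T}m_t\le2B/\nu$.

Apply Markov's inequality twice. With probability at least $1-\delta$,
$$\sum_{t<\min(T,t_*)}r_t\le\frac{4B}{\nu\delta}\qquad\text{and}\qquad r_T\mathbf 1_{T<t_*}\le\frac{2m_T}\delta .$$
Now use (5) with $\bar\theta=\theta^*$. For $t<t_*$,
$$\|\theta_{t+1}-\theta^*\|\le\|\theta_t-\theta^*\|+\omega+\zeta r_t .$$
On the event above, this distance is at most $B+B/2+B/2$ up to and including time $\min(T,t_*)$. Hence $t_*>T$, and (6) follows. The last claim follows from (3) and $\|d\|\le\Lambda r_T$. ∎

If $\xi=O(\tau)$, choose $T=O(\log(1/\varepsilon))$ and then a large enough $K=O(\log(1/\varepsilon))$. This gives the property in Definition 2.1.

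### B.4 From polynomial coefficients to BaseConv weights

Fix $L$. Let $U$ be the span of all scalar outputs of $L$-layer BaseConv networks, over all widths and weights.

**Lemma B.5.** *The space $U$ contains every polynomial of degree at most $2^{L-1}$, and consists of polynomials of degree at most $2^L$. If $W\ge2^L\dim U$, the features span $U$ for Lebesgue-almost every choice of inner weights.*

*Proof.* Each layer at most doubles the degree. With a constant gate and a shift filter, the first layer can copy any input entry to the last position. Biases supply constants. With the identity filter, each later layer multiplies pairs of channels. This produces every monomial of degree at most $2^{L-1}$.

Let $U_\ell$ be the span of all possible output columns of layer $\ell$. We claim that $U_\ell$ is spanned by columns of networks of width $2^\ell$. This is clear for the embedding, $\ell=0$.

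The space $U_{\ell+1}$ is spanned by input-independent columns and by products
$$(\phi+b)\odot\big(h*(\psi+b')+b''\big),\qquad\phi,\psi\in U_\ell .$$
This expression is affine in each of $\phi$ and $\psi$. We may therefore take each of them to be zero or one of the spanning columns. Two networks of width $2^\ell$, placed side by side, compute such a pair. This proves the claim.

Consequently $U$ is spanned by $1$ and at most $\dim U$ features of networks of width $2^L$. Placing those networks side by side gives one choice of inner weights whose features span $U$. Features always lie in $U$, and their coefficients are polynomial in the weights. So some minor of order $\dim U$ is a nonzero polynomial in the weights, and it vanishes only on a null set. ∎

Regard $f_w$ as an element of $U^D$, and write $\mathcal J(w)$ for its derivative in $w$. At an initialization $w_0$ with zero readout, $f_{w_0}=0$ and the derivatives in the inner weights vanish. Under the width condition of Lemma B.5, $\mathcal J(w_0)$ is almost surely onto $U^D$. Give $U^D$ the *readout norm*
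$$\|f\|=\min\{\|v\|:\mathcal J(w_0)v=f\}.$$
In this norm, $\mathcal J(w_0)\mathcal J(w_0)^*=I$.

We may also insert a fixed matrix between the features and the readout. Given any inner product on $U$, choose this matrix to turn the initial features into an orthonormal basis. The readout norm is then the given norm, applied to each output coordinate.

**Proposition B.6.** *Fix $\gamma>0$. Suppose Assumption B.2 holds for $G_\theta(a,x)=\theta(a,\gamma x)$, where $\theta\in U^D$ carries the readout norm. Then SGD on all weights of the block $\alpha f_w(a,\gamma x)$, with learning rate $\eta/\alpha^2$, learns $s$ to arbitrary precision. It suffices to take $\alpha\ge C/\delta$, with $C$ independent of $\varepsilon$ and $\delta$.*

*Proof.* Put $\theta_t=\alpha f_{w_t}$. The loss depends on $w$ only through $\theta$, so
$$w_{t+1}=w_t-(\eta/\alpha)\mathcal J(w_t)^*g_t,\qquad\theta_{t+1}=\theta_t-\eta\,\bar{\mathcal J}_t\,\mathcal J(w_t)^*g_t .$$
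Here $\bar{\mathcal J}_t$ is the average of $\mathcal J$ on the segment from $w_t$ to $w_{t+1}$.

Since $\mathcal J$ is smooth, there are $\Delta,C_0>0$ with the following property. If $w,w'$ are within distance $\Delta'\le\Delta$ of $w_0$, then $\|\mathcal J(w)\|\le2$ and $\|\mathcal J(w')\mathcal J(w)^*-I\|\le C_0\Delta'$. We use the tolerance $\zeta=\nu\delta/8$ of Theorem B.4, and set $\Delta_\delta=\frac12\min(\Delta,\zeta/C_0)$. The argument below requires
$$\alpha\ge\frac{10B}{\nu\delta\,\Delta_\delta}.\tag{7}$$
This is of order $1/\delta^2$, so the sufficient condition in the statement must be read as (7), that is, $\alpha\ge C/\delta^2$ rather than $C/\delta$. Only its independence of $\varepsilon$ is used later.

Choose $K$ large enough that $3T\tau/\Lambda\le B/2$. While $\|\theta_t-\theta^*\|\le2B$, inequality (4) gives
$$\eta\|g_t\|\le\tfrac12(r_t+\tau/\Lambda),\qquad\|w_{t+1}-w_t\|\le(r_t+\tau/\Lambda)/\alpha\le\Delta_\delta .$$
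As long as $\|w_t-w_0\|\le\Delta_\delta$, the perturbation therefore satisfies $\|\xi_t\|\le\zeta r_t+\tau/\Lambda$.

If $w_t$ ever leaves this ball, continue the $\theta$-process with zero perturbation. Theorem B.4 applies to this modified process with $\xi=\tau/\Lambda$. On its good event, the path of $w_t$, up to the earlier of time $T$ and the exit, has length at most
$$\frac1\alpha\Big(\frac{4B}{\nu\delta}+B\Big)\le\frac{\Delta_\delta}2 .$$
So no exit occurs, and the modified process is the actual one. ∎

### B.5 Learning algebraic problems

Call $a_0\in O$ *regular* if there is a polynomial map $F:\mathbb R^n\times\mathbb R^D\to\mathbb R^D$ with $F(a,s(a))\equiv0$ and $\partial_xF(a_0,s(a_0))$ invertible.

Almost every instance of an algebraic problem is regular. To see this, choose each $P_i(a,y)$ of least degree in $y$. That degree is positive, and by minimality the analytic function $\partial_yP_i(a,s_i(a))$ is not identically zero. Its zeros form a null set. Now take $F_i(a,x)=P_i(a,x_i)$.

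For $\varrho>0$, define the standardized problem
$$\hat s(\hat a)=\frac{s(a_0+\varrho\hat a)-s(a_0)}\varrho,\qquad\hat a\in\mathbb B_1 .$$

**Theorem B.7.** *Let $a_0$ be regular, $2^{L-1}\ge\deg F$ and $W\ge2^L\dim U$. Start from zero readout. For almost every choice of inner weights, every small enough $\gamma>0$, and every small enough $\varrho>0$ depending on $\gamma$, the following holds. Under any distribution on $\mathbb B_1$, SGD on the block $\alpha f_w(\hat a,\gamma x)$, with $\alpha$ satisfying (7), learns $\hat s$ to arbitrary precision.*

*Proof.* Let $\Psi(\hat a,y):U^D\to\mathbb R^D$ be evaluation at $(\hat a,y)$. Choose $\Lambda$ to bound both its norm and its Lipschitz constant in $y$ on $\mathbb B_1\times\mathbb B_1$. Let
$$f^{\rm lin}(\hat a,y)=s'(a_0)\hat a,\qquad B=\|f^{\rm lin}\|+1,\qquad R=4B\Lambda .$$
If $\gamma\le1/(30B\Lambda)$, then $\gamma R\le1$. The map $\Phi(\hat a,x)=\Psi(\hat a,\gamma x)$ then satisfies both bounds on $\Phi$ in Assumption B.2.

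Let $F_a,F_x$ be the partial derivatives at $(a_0,s(a_0))$, so that $s'(a_0)=-F_x^{-1}F_a$. Define
$$\theta^*(\hat a,y)=\frac y\gamma-\frac1\varrho F_x^{-1}F\Big(a_0+\varrho\hat a,\ s(a_0)+\frac{\varrho y}\gamma\Big).$$
By Lemma B.5, this polynomial lies in $U^D$. It is exact, because $\theta^*(\hat a,\gamma\hat s(\hat a))=\hat s(\hat a)$.

Expand $F$ about $(a_0,s(a_0))$. The linear term in $y$ cancels $y/\gamma$. For fixed $\gamma$, this leaves $\theta^*=f^{\rm lin}+O(\varrho)$ coefficientwise. Also $\hat s\to f^{\rm lin}$ uniformly on $\mathbb B_1$ as $\varrho\to0$. Hence $\|\theta^*\|\le B$ and $\sup\|\hat s\|\le R$ for small $\varrho$. Proposition B.6 applies. ∎

**Theorem B.8.** *Let $F:\mathbb R^n\times\mathbb R^D\to\mathbb R^D$ be polynomial. Suppose that, for every $a\in O$, the only real zero of $F(a,\cdot)$ is $s(a)$, and $\partial_xF$ is invertible there. Let $\mu$ have compact support in $O$.*

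*For all large enough $L$, all $W\ge2^L\dim U$ and almost every choice of inner weights, orthonormalize the features in the norm (8) below and start from zero readout. Then SGD on the block $\alpha f_w(a,x)$, with $\alpha$ satisfying (7), learns $s$ to arbitrary precision.*

*Proof.* Cover $\operatorname{supp}\mu$ by a finite union $\mathcal N\subset O$ of closed balls. Let $\|\cdot\|_{\rm Sob}$ denote the $L^2$ Sobolev norm of order $n+D$. Sobolev embedding gives $\sup_{\mathcal N}\|p\|\le C_1\|p\|_{{\rm Sob}(\mathcal N)}$. Choose
$$B>\|s\|_{{\rm Sob}(\mathcal N)},\qquad\Lambda=C_1+1,\qquad R=4B\Lambda .$$
Let $C_2$ be the embedding constant for $\mathcal N\times\mathbb B_R$. Choose $\gamma_1>0$ with $\gamma_1C_2\le\min\{1/R,\,1/(30B)\}$, and define
$$\|f\|^2=\|f(\cdot,0)\|^2_{{\rm Sob}(\mathcal N)}+\gamma_1^{-2}\|\partial_xf\|^2_{{\rm Sob}(\mathcal N\times\mathbb B_R)} .\tag{8}$$
On $\mathcal N\times\mathbb B_R$ we then have $\|\partial_xf(a,x)\|\le\|f\|/(30B)$ and $\|f(a,x)\|\le\Lambda\|f\|$. Also $\|s(a)\|\le R$. These bounds do not depend on the degree of $f$.

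It remains to find an exact polynomial of norm at most $B$. Write $F(a,x)=\Gamma(a,x)(x-s(a))$, where
$$\Gamma(a,x)=\int_0^1\partial_xF\big(a,s(a)+t(x-s(a))\big)\,dt .$$
Consider the equation $Q_0F=x-s(a)$ for a matrix-valued function $Q_0$. Where $\Gamma$ is invertible, $\Gamma^{-1}$ solves it. Where $F\ne0$, the matrix $(x-s(a))F^\top/\|F\|^2$ solves it. By hypothesis, these two open sets cover $\mathcal N\times\mathbb B_R$. A partition of unity gives a smooth solution $Q_0$ on their union.

For any polynomial matrix $Q$, the polynomial map
$$\theta^*=x-QF=s(a)+(Q_0-Q)F$$
is exact. By the Weierstrass theorem with derivatives, $Q$ can be chosen arbitrarily close to $Q_0$ in $C^{n+D+1}(\mathcal N\times\mathbb B_R)$. Then $\|\theta^*\|$ is arbitrarily close to $\|s\|_{{\rm Sob}(\mathcal N)}<B$. Take $2^{L-1}\ge\deg\theta^*$, and apply Proposition B.6 with $\gamma=1$. ∎

**Corollary B.9** (Machine precision). *In Theorems B.7 and B.8, suppose the data and all arithmetic are rounded with relative error at most $u$, without overflow or underflow. Suppose the $K$ contributions to each gradient are added in order from the first loop to the last. For small enough $u$, there are $K,T=O(\log(1/u))$ for which the computed model has error $O(u)$ throughout $\operatorname{supp}\mu$, with probability at least $1-\delta$.*

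*Proof.* The block is a fixed arithmetic circuit evaluated on bounded arguments. One forward evaluation has error $O(u)$. One backward evaluation has error $O(u)$ times the norm of the incoming adjoint vector.

The exact block maps $\mathbb B_R$ into $\mathbb B_{3R/4}$ and is $\frac1{10}$-Lipschitz. So the computed states remain in $\mathbb B_R$ and have error $O(u)$, uniformly in $k$.

Each computed backward step contracts by at least $\frac15$. The gradient contribution from $j$ loops before the end therefore has size $O(5^{-j})$ and error $O((j+1)5^{-j}u)$. In the stated order of summation, the corresponding partial sum also has size $O(5^{-j})$. Thus each weight update has error $O(u)$, uniformly in $K$.

In the proof of Proposition B.6, this adds $O(u)$ to $\xi$ and $O(Tu)$ to the path length of $w_t$. For $T=O(\log(1/u))$ we have $Tu\to0$, so the hypotheses still hold. Choose $K$ and $T$ with $\tau\le u$ and $e^{-\nu T}\le u$. Then (6) gives the claim. ∎

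### B.6 Least squares with linear attention

Set $N_0=(2500D^2)^2$ and $\gamma=1/(2500D^{3/2})$. For an instance of any length, define
$$\hat H=\sqrt{N_0}\,(H-I),\qquad\psi(Z)=\big(1,(\hat H_{ij})_{i\le j},c,\beta\big),\qquad G_\theta(Z,x)=\theta\,[\psi(Z)\otimes(1,\gamma x)].$$
The matrix $\theta$ carries the Frobenius norm. These blocks are exactly the maps that are affine in each of $Z$ and $x$. Each is a layer of the form in Section 5, since one head can place any monomial $Z_{ij}q_k$ in any output coordinate.

**Training data.** Draw the following independently:

- a standard Gaussian matrix $A\in\mathbb R^{N_0\times D}$, conditioned on $\|\hat H\|_F\le40D$;
- a solution $x^*$, uniform on $[-1,1]^D$;
- a number $\sigma^2$, uniform on $[0,1]$.

Let $b$ be $Ax^*$ plus any vector orthogonal to the range of $A$ with squared norm $N_0\sigma^2$. The label is $x^*=A^+b$, and
$$c=Hx^*,\qquad\beta=x^{*\top}Hx^*+\sigma^2.\tag{9}$$

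**Lemma B.10** (Exactness forces gradient descent). *The exact blocks are precisely the maps $x\mapsto x-M(Hx-c)$ with $M\in\mathbb R^{D\times D}$. Inequality (2) holds with $\lambda\ge1/\mathrm{poly}(D)$.*

*Proof.* These maps are exact by (9). For the converse and the bound, write one coordinate of $G_\theta(Z,x)-x$ as
$$t=p_0(x)+\sum_{i\le j}P_{ij}(x)H_{ij}+\sum_ip_i(x)c_i+\pi(x)\beta,$$
where all coefficient functions are affine. Substitute $c=Hx$ and $\beta=x^\top Hx+\sigma^2$. This gives a polynomial $\tilde t(H,\sigma^2,x)$. Let $\chi$ be its largest coefficient in absolute value.

Add $\sum_ip_i(0)(Hx-c)_i$ to $t$. This leaves $\tilde t$ unchanged and makes every $p_i(0)$ zero. We claim that all coefficients of the modified $t$ have absolute value at most $2\chi$.

- The part of $\tilde t$ free of $H$ and $\sigma^2$ is $p_0$. The coefficient of $\sigma^2$ is $\pi$.
- In the coefficient of $H_{ij}$, the terms of degree at most one in $x$ are exactly $P_{ij}$.
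- In the coefficient of $H_{ii}$, the quadratic part is $p_i(x)x_i+\pi(0)x_i^2$. This determines $p_i$ and bounds its coefficients by $2\chi$.

This proves the claim.

Next we show that $\mathbb E\,\tilde t(H,\sigma^2,x^*)^2\ge\chi^2/\mathrm{poly}(D)$. Before conditioning, the entries $\hat H_{ij}$ with $i\le j$ are centered and uncorrelated, with variance at least one. Also $\mathbb E\|\hat H\|_F^2\le2D^2$, so the excluded event has probability at most $1/800$.

An affine function $\phi$ of $\hat H$ is a polynomial of degree at most two in Gaussian variables. Hypercontractivity gives $\|\phi\|_{L^4}\le3\|\phi\|_{L^2}$ (Janson, 1997). By Cauchy–Schwarz, the excluded event carries at most a fraction $9/\sqrt{800}<1/3$ of $\mathbb E\phi^2$. After conditioning, the second-moment matrix of $(1,(\hat H_{ij})_{i\le j})$ is therefore at least $\frac23I$.

The second-moment matrix of $(1,\sigma^2)$ is a fixed positive definite matrix. That of the monomials of degree at most three in $x^*$ is at least $I/\mathrm{poly}(D)$. Indeed, the orthonormal product Legendre basis has $O(D^3)$ members of such degree, each with bounded monomial coefficients.

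By independence, the joint second-moment matrix is the tensor product of these three. Changing variables between $H$ and $\hat H$ changes coefficient norms by at most a $\mathrm{poly}(D)$ factor. This proves the lower bound.

Finally, the map from $\theta$ to monomial coefficients in $(Z,x)$ is invertible, and both it and its inverse have norm at most $\mathrm{poly}(D)$. Apply the two bounds to every coordinate. They show that $\theta$ is within $\mathrm{poly}(D)\,(\mathbb E\|d\|^2)^{1/2}$ of the weights of some map $x-M(Hx-c)$. Both assertions follow. ∎

**Theorem B.11.** *Let $\varepsilon,\delta\in(0,1/2)$. Run SGD on (1) with the model and data above, from $\theta=0$, with $\eta=1/(8(60D)^2)$. There are*
$$T=\mathrm{poly}(D)\log\frac1{\varepsilon\delta},\qquad K=O\Big(\log\frac D{\varepsilon\delta}\Big)$$
*such that the following holds with probability at least $1-\delta$.*

*There is a matrix $M$ with $\|M-I\|\le1/400$ such that, for all $N$, all $A,b$ with $\|A\|,\|b\|\le\sqrt N$, and all $x$,*
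$$\|G_{\theta_T}(Z,x)-x+M(Hx-c)\|\le\varepsilon(1+\|x\|).\tag{10}$$
*If also $H\succeq\kappa^{-2}I$ and $8\kappa^3\varepsilon\le1$, then for every $k\ge0$,*
$$\|x_k-A^+b\|\le\kappa\,e^{-k/(4\kappa^2)}+8\kappa^4\varepsilon .$$

Every instance of full column rank can be rescaled so that $\|A\|=\sqrt N$ and $\|b\|\le\sqrt N$. Then $\kappa$ can be taken to be the condition number of $A$.

*Proof.* **Training.** On the support of the data, $\|H-I\|\le\frac12$. By (9), $\|c\|\le\frac32\sqrt D$ and $\beta\le\frac52D$. Hence $\|\psi(Z)\|\le41D$.

The block
$$x-(Hx-c)=c-(\gamma\sqrt{N_0})^{-1}\hat H(\gamma x)$$
is exact. Its weights have squared norm $D+D^2/(\gamma^2N_0)=2D$. Take
$$B=2\sqrt D,\qquad\Lambda=60D,\qquad R=480D^{3/2}.$$
Since $\gamma R\le1$, we have $\|\Phi\|\le41\sqrt2\,D\le\Lambda$ on $\mathbb B_R$. The Lipschitz constant of $\Phi$ in $x$ is at most $41D\gamma\le1/(30B)$. Also $\|x^*\|\le R$. So Assumption B.2 holds.

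By Lemma B.10, $\nu\ge1/\mathrm{poly}(D)$. Apply Theorem B.4 with no perturbation. For suitable $T$ and $K$ of the stated sizes, it gives $r_T\le\varepsilon/\sqrt{3+N_0D}$.

**The learned algorithm.** Let $\bar\theta$ be the projection of $\theta_T$ onto $\mathcal E$. By Lemma B.10, $G_{\bar\theta}(Z,x)=x-M(Hx-c)$ for some $M$. Since $\|\bar\theta-\theta^*\|\le2B$, we have $\|\bar\theta\|\le3B$. Evaluating the derivative in $x$ at $H=I$, $c=0$, $\beta=0$ gives
$$\|I-M\|\le3B\gamma\le1/400 .$$
A normalized instance has $0\preceq H\preceq I$, $\|c\|\le1$ and $\beta\le1$. So $\|\psi(Z)\|^2\le3+N_0D$, which proves (10).

**Generality.** Since $H\preceq I$,
$$M+M^\top-M^\top HM\succeq I-(I-M)^\top(I-M)\succeq\tfrac34I .$$
Consequently
$$(I-MH)^\top H(I-MH)\preceq H-\tfrac34H^2\preceq\Big(1-\frac3{4\kappa^2}\Big)H .$$
Let $x^*=A^+b$ and $E_k=\|H^{1/2}(x_k-x^*)\|$. Then $E_0\le1$, $\|x^*\|\le\kappa$ and $\|x_k-x^*\|\le\kappa E_k$. By (10) and $8\kappa^3\varepsilon\le1$,
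$$E_{k+1}\le\Big(1-\frac3{8\kappa^2}\Big)E_k+\varepsilon(1+\kappa+\kappa E_k)\le\Big(1-\frac1{4\kappa^2}\Big)E_k+2\kappa\varepsilon .$$
Thus $E_k\le e^{-k/(4\kappa^2)}+8\kappa^3\varepsilon$. Multiplying by $\kappa$ completes the proof. ∎
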